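# PILOT ESTIMATES AND VARIABLE BANDWIDTH LOCAL LINEAR SMOOTHERS

Claude

*Autonomous unpublished manuscript*

We study the local linear smoother in which every observation has its own bandwidth of order $n^{-1/5}$. We ask how much its error can change when a smooth bandwidth function is replaced by a pilot with uniform relative error $a_n\to0$. The regression model is smooth, errors are measured away from the boundary, and limits are in probability. The plug-in principle of Fan and Gijbels holds for all such pilots if and only if $a_n=o(n^{-2/5})$. It holds for all consistent pilots with bounded Hölder norm of order $s$ if and only if $s>2/5$. When $a_n\gg n^{-2/5}$, a randomized pilot that depends on the responses can remove the whole variance, which divides the optimal asymptotic error by five. No pilot gains more until $a_n$ reaches a second threshold, equal to $n^{-1/5}$ for the Epanechnikov kernel and $n^{-2/15}$ for the normal kernel. Beyond that threshold the bias can be removed too. With the normal kernel and $a_n=n^{-1/10}$, the smoother can match the rate of any faster estimator, down to the parametric rate.

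*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Glaeser's inequality, integrated squared error, local linear smoother, lower bound, plug-in estimator, variable bandwidth.

## 1. Introduction

A good bandwidth depends on unknown features of the population, so in practice it is replaced by a pilot estimate. One expects a consistent pilot to leave the first-order behavior of the smoother unchanged. We examine this expectation when the bandwidth varies with the data point.

Suppose that $(X_j,Y_j)$, $1\le j\le n$, are independent copies of $(X,Y)$. Write $f$ for the density of $X$, and $m(x)$ and $\sigma^2(x)$ for the mean and variance of $Y$ given $X=x$. For a kernel $K$ and a positive function $\alpha$, Fan and Gijbels (1992) define $\hat m(x,\alpha)$ as the value of $c_0$ at the minimum of

$$\sum_{j=1}^n\{Y_j-c_0-c_1(x-X_j)\}^2\,\alpha(X_j)K\Big(\frac{x-X_j}{h}\,\alpha(X_j)\Big).\tag{1.1}$$

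We take $h=n^{-1/5}$, absorbing constants into $\alpha$. For a weight function $W$, put

$$\mathrm{ISE}(\alpha)=\int\{\hat m(x,\alpha)-m(x)\}^2W(x)\,dx .$$

For a fixed function $\alpha_0$, the asymptotic mean integrated squared error is $\mathrm{AMISE}(\alpha_0)=(B+V)n^{-4/5}$, where

$$B=\int\Big(\frac{s_2m''}{2\alpha_0^2}\Big)^2W,\qquad V=\int K^2\int\frac{\alpha_0\sigma^2W}{f},\qquad s_l=\int z^lK(z)\,dz.\tag{1.2}$$

Fan and Gijbels show that it is minimized by $\alpha_{\rm opt}=\{s_2^2f(m'')^2/(\sigma^2\int K^2)\}^{1/5}$, for which $V=4B$. Their Theorem 5 asserts a conditional mean square version of the *plug-in principle*

$$\hat m(x,\hat\alpha)-\hat m(x,\alpha_0)=o_P(n^{-2/5}).\tag{1.3}$$

For a Lipschitz kernel with compact support, the only requirement on the pilot $\hat\alpha$ is uniform consistency. Their proof, at (7.26), treats the estimated weights as fixed given the covariates. An estimate of $\alpha_{\rm opt}$ from the same sample, however, has to use the responses.

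We show that (1.3) can then fail, and we find the sharp conditions for it to hold. The failure can also be favorable, which raises the question of how far below the optimal AMISE a consistent pilot can bring the error. Under the conditions of Section 2, the answer for pilots with relative error $a_n\to0$ is as follows.

| Epanechnikov kernel | Normal kernel | Smallest limit of $\mathrm{ISE}(\hat\alpha)/\mathrm{AMISE}(\alpha_{\rm opt})$ |
|---|---|---|
| $a_n\ll n^{-2/5}$ | $a_n\ll n^{-2/5}$ | $1$ |
| $n^{-2/5}\ll a_n\ll n^{-1/5}$ | $n^{-2/5}\ll a_n\ll n^{-2/15}$ | $1/5$ |
| $a_n\gg n^{-1/5}$ | $a_n\gg n^{-2/15}$ | $0$ |

The lower bounds hold even for pilots that know $m$. The pilots attaining them are computed from the data, a smooth starting bandwidth and auxiliary random numbers.

Bandwidths attached to the data points go back to Breiman, Meisel and Purcell (1977) and Abramson (1982a). For density estimates of this type, particular kernel pilots have been analyzed by Hall and Marron (1988), Hall, Hu and Marron (1995) and Giné and Sang (2010). General pilots are well understood when a single bandwidth is used at each point of estimation; see Abramson (1982b), Müller and Stadtmüller (1987) and Einmahl and Mason (2005).

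The work closest to ours is Cheng and Hall (2002). They let the bandwidth at a datum depend on a power of its residual and reduce the variance by 24% for normal errors. Their bandwidths do not converge to a fixed function. Other modifications of the smoother also gain constant factors [Cheng, Peng and Wu (2007); Young, Shah and Samworth (2026)]. Doosti and Hall (2016) perturb the data so that a kernel density estimate imitates a more accurate one, an idea that we use in Theorem 5. Here the form (1.1) is kept, the perturbation tends to zero, and lower bounds identify the size that it must have.

Section 2 settles the validity of (1.3). The lower bound is stated in Section 3 and the matching constructions in Section 4. Section 5 comments on the results, and all proofs are collected in Section 6.

## 2. Asymptotic properties of the plug-in estimator

Put $\varepsilon=Y-m(X)$. The following conditions are in force throughout.

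**(A)** The density $f$ is supported on $[0,1]$, where it is positive and of class $C^2$. The function $m$ is $C^3$, $\sigma$ is positive and continuous, and $E(\varepsilon^4\mid X=x)$ is bounded. The functions
$$\tau(x)=E(\tanh Y\mid X=x),\qquad \gamma(x)=\mathrm{cov}(Y,\tanh Y\mid X=x)$$
are Lipschitz. The weight $W\ge0$ is continuous, not identically zero, and has compact support in $(0,1)$.

**(K)** The kernel is an even, absolutely continuous probability density with $K(0)>0$. Its derivative has bounded variation, and $\int e^{c|z|}|dK'(z)|<\infty$ for some $c>0$.

Condition (A) covers smooth normal and binary response models. Note that $\gamma>0$, since $\tanh$ is strictly increasing. Condition (K) covers the Epanechnikov and normal kernels.

Fix a positive $C^2$ function $\alpha_0$ on $[0,1]$. It can be taken equal to $\alpha_{\rm opt}$ on the support of $W$ whenever $\alpha_{\rm opt}$ is positive and $C^2$ near that support. A *reference pilot* is a possibly random function $\alpha$ such that

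$$\sup|\alpha-\alpha_0|=O_P(r_n),\qquad \sup|\alpha''|=O_P(1)\tag{2.1}$$

for a given sequence $r_n\to0$. The reader may think of $\alpha=\alpha_0$.

If $\alpha_0$ is unknown, any estimate $g$ with uniform error $O_P(\eta_n^2)$, $\eta_n\to0$, yields a reference pilot through the smoothing

$$x\mapsto\int_0^1 g\big((1-\eta_n)x+\eta_nt\big)\,k(t)\,dt,\tag{2.2}$$

where $k$ is a smooth density with compact support in $(0,1)$.

Let $a_n\to0$ be nonrandom. A *pilot within $a_n$ of $\alpha$* is any random function $\hat\alpha$ with
$$\sup|\log(\hat\alpha/\alpha)|\le a_n.$$
Only the numbers $\delta_j=\log\{\hat\alpha(X_j)/\alpha(X_j)\}$ enter (1.1). We construct pilots by specifying these numbers and interpolating them linearly.

**THEOREM 1.** *Let $\hat\alpha$ be within $a_n$ of a reference pilot. Suppose that $a_n=o(n^{-2/5})$, or that the Hölder seminorm of $\hat\alpha$ of some order $s>2/5$ is $O_P(1)$. Then (1.3) holds at every $x\in(0,1)$, and $n^{4/5}\mathrm{ISE}(\hat\alpha)\to B+V$ in probability.*

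Neither exponent can be lowered.

**THEOREM 2.** *Fix $x\in(0,1)$ and suppose that $\liminf n^{2/5}a_n>0$. There are a constant $c>0$ and a pilot within $a_n$ of $\alpha_0$, computed from $\alpha_0$ and the data, such that*
$$P\{\hat m(x,\hat\alpha)-\hat m(x,\alpha_0)\ge ca_n\}\to1 .$$
*If $a_n=n^{-s}$ with $0<s\le2/5$, this pilot has bounded Hölder seminorm of order $s$.*

**REMARK 1.** Taking $\alpha_0\equiv1$ and the Epanechnikov kernel gives a counterexample to Theorem 5 of Fan and Gijbels (1992) for pilots that use the responses. The plug-in estimator can even converge arbitrarily slowly. By Theorem 1, the smoothing step (2.2) restores (1.3).

## 3. A lower bound

Write $\phi_D(\xi)=\int e^{-i\xi z}D(z)\,dz$ for the Fourier transform. We single out two classes of kernels satisfying (K).

We call $K$ *monotone* if it is a Schwartz function and $\phi_K$ is nonincreasing on $[0,\infty)$. The normal and logistic kernels are monotone.

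We call $K$ *resonant* if, for some $\omega>0$,
$$\phi_K'(\omega)=0,\qquad \phi_K''(\omega)\ne0,\qquad \phi_K'(2\omega)\neq0 .\tag{3.1}$$
For the Epanechnikov kernel, $\phi_K'(\xi)=-3j_2(\xi)/\xi$, where $j_2$ is the spherical Bessel function. Its positive zeros are simple and begin with $5.76$, $9.10$, $12.32$. The first of them satisfies (3.1).

**THEOREM 3.** *Suppose that $a_n=o(n^{-1/5})$, or that $K$ is monotone and $a_n=o(n^{-2/15})$. Then every pilot within $a_n$ of a reference pilot satisfies*
$$n^{4/5}\,\mathrm{ISE}(\hat\alpha)\ge B-o_P(1).$$

Here is the reason for the two exponents. A change of bandwidth redistributes the weight of an observation but preserves its integral. It therefore cannot add a slowly varying term of order $h^2$ to the local average of the errors.

The local linear smoother, however, also contains the product of the fitted slope and the offset of the local design mean. Each factor can be made to oscillate with amplitude $a_n$ on the scale of the bandwidth, and their product then has a slowly varying part of order $a_n^2$. This helps only if the local average of the errors does not oscillate as well. A resonant kernel allows that at the frequency $\omega$. For a monotone kernel it costs another factor $a_n$. The thresholds are thus $a_n^2=h^2$ and $a_n^3=h^2$.

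## 4. Performance of the best pilots

All our improving pilots have the same form. Given a reference pilot $\alpha$, put

$$y(t)=h^{-1}\int_0^t\alpha,\qquad y_j=y(X_j),\qquad \chi_j=\frac{\tanh Y_j-\hat\tau(X_j)}{\hat\Gamma(X_j)},$$

where $\hat\tau$ and $\hat\Gamma$ are histogram-type estimates of $\tau$ and $\Gamma=f\gamma$, defined after Lemma 1. Given the data, draw the $\delta_j$ independently with

$$P(\delta_j=ka_n\mid\text{data})=\tfrac13+k\{\mu\cos(\omega y_j)+v_1(y_j)\chi_j\}+c_kv_2(y_j)\chi_j,\qquad k=-1,0,1.\tag{4.1}$$

Here $\mu\in\{0,1/4\}$, $\omega>0$ is fixed, and the $c_k$ are bounded nonrandom numbers with sum zero. The functions $v_1,v_2$ are computed from the data. If (4.1) does not define probabilities, we set all $\delta_j=0$.

**THEOREM 4.** *Let $\alpha$ be a reference pilot. Pilots of the form (4.1), which use no unknown quantity, attain the following limits in probability.*

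(i) *If $n^{2/5}a_n\to\infty$, there is a pilot with $n^{4/5}\mathrm{ISE}(\hat\alpha)\to B$, and another with $n^{4/5}\mathrm{ISE}(\hat\alpha)\to\infty$.*

(ii) *If $K$ is resonant and $n^{1/5}a_n\to\infty$, or if $K$ is monotone and $n^{2/15}a_n\to\infty$, there is a pilot with $n^{4/5}\mathrm{ISE}(\hat\alpha)\to0$.*

Theorems 1, 3 and 4 give the table in Section 1. With a little more room, the smoother can attain any rate that another estimator attains, down to $n^{-1}$.

**THEOREM 5.** *Let $K$ be the standard normal kernel, $\alpha$ a reference pilot and $a_n=n^{-1/10}$. Let $\tilde m$ be any estimator with $\int_0^1(\tilde m-m)^2=O_P(e_n^2)$, where $e_n=o(n^{-2/5})$. There is a pilot of the form (4.1), computed from $\alpha$, $\tilde m$ and the data, such that*
$$\mathrm{ISE}(\hat\alpha)=O_P(e_n^2+n^{-1}).$$

**REMARK 2.** If $m$ has $p\ge3$ continuous derivatives, a piecewise polynomial $\tilde m$ gives the rate $n^{-2p/(2p+1)}$, which is the optimal rate of Stone (1982). All bandwidths remain of order $n^{-1/5}$, and the weights of the smoother still sum to one. The perturbation $n^{-1/10}$ has the same order as the relative error of a cross-validated constant bandwidth [Härdle, Hall and Marron (1988)].

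## 5. Further discussions

Fan and Gijbels (1992, Section 2) propose judging a pilot by how fast $\mathrm{AMISE}(\hat\alpha)/\mathrm{AMISE}(\alpha_{\rm opt})$ tends to one, where $\hat\alpha$ is substituted into (1.2). With $\delta=\log(\hat\alpha/\alpha_{\rm opt})$, this ratio is a weighted average of $(e^{-4\delta}+4e^{\delta})/5$, and hence equals $1+O(a_n^2)$. By Theorem 4(i), it can be $1+O(n^{-4/5}\log n)$ while the ratio of the actual error to the optimal AMISE tends to $1/5$, or to infinity. The criterion is therefore informative only together with a restriction on the pilot, such as those in Theorem 1.

These effects are specific to bandwidths attached to the data points. If the bandwidth depends only on the point of estimation, a pilot controls one number per window and cannot sort the observations in that window by their errors.

The pilots (4.1) serve to show that Theorem 3 is sharp, and we make no claim about their small-sample merits. We have not treated boundary points or zeros of $\alpha_0$. Nor have we found the limiting constants when $a_n$ is exactly of the order of a threshold.

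## 6. Proofs

We write $a=a_n$ and $w(u)=(1+|u|)^{-2}$, and use repeatedly that $(nh)^{-1/2}=h^2$. Let $J\subset(0,1)$ be a compact interval containing the support of $W$ and any fixed point under consideration. The norm of $L^2(J)$ is $\|\cdot\|$. By replacing $\alpha$ with $\alpha_0$ on an event of arbitrarily small probability, we may assume that $\alpha$, $1/\alpha$, $\alpha'$ and $\alpha''$ are bounded by a constant.

For a function $v$ on $\mathbb R$, put $\|v\|_p=(h\int|v|^p)^{1/p}$, so that $\|v\circ y\|\le C\|v\|_2$. For $x,t\in[0,1]$, put $u=(x-t)/h$ and $z=y(x)-y(t)$. Since $\log\alpha$ is Lipschitz,

$$\alpha(t)u=ze^{\vartheta},\qquad|\vartheta|\le C\min(1,h|z|).\tag{6.1}$$

For a function $D$ on $\mathbb R$, let $D_l(z)=z^lD(z)$ and

$$[D]_l(x,t)=\alpha(t)D(\alpha(t)u)u^l=\alpha(t)^{1-l}D_l(\alpha(t)u),$$
$$A_1(D)=\int(1+|z|)^3(|D|+|D'|)\,dz,\qquad A_2(D)=\int(1+|z|)^6|dD'| .$$

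Call $D$ *regular* if it is integrable, absolutely continuous and $A_2(D)<\infty$. Then $A_1(D)\le CA_2(D)$.

We need one elementary inequality. Let $\Phi$ have locally bounded variation and let $0\le r\le C$. Let $\Phi^\sharp(z)$ be the supremum of $|\Phi(ze^\vartheta)-\Phi(z)|$ over $|\vartheta|\le C\{r+\min(1,h|z|)\}$. Bounding the increment by an integral of $|d\Phi|$ and applying Fubini's theorem gives

$$\int(1+|z|)^k\,\Phi^\sharp(z)\,dz\le C(r+h)\int(1+|z|)^{k+2}|d\Phi| .\tag{6.2}$$

Finally, put

$$K^\delta(z)=e^\delta K(e^\delta z),\qquad L=(zK)',\qquad \psi(\xi)=\phi_L(\xi)=-\xi\phi_K'(\xi).$$

Then $\partial_\delta K^\delta(z)=e^\delta L(e^\delta z)$. By (K), the functions $K$ and $K'$ decay exponentially. Thus $\psi$ is real analytic, and it is not identically zero.

The first lemma allows us to replace sums by integrals even when the weights depend on the data. Divide $[0,1]$ into intervals $I_i$ of equal length between $h/2$ and $h$.

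**LEMMA 1.** *Let $U=U(X,Y)$ have bounded conditional fourth moment, and put $\bar U(t)=E(U\mid X=t)$. There are random variables $Z(x)$ with $\sup_xEZ(x)^4\le Ch^8$ and $\sup_xZ(x)=O_P(h^{7/4})$ such that, simultaneously for all $x\in[0,1]$ and all absolutely continuous $g$,*

$$\Big|\frac1{nh}\sum_jg(X_j)U_j-\frac1h\int_0^1g\bar Uf\Big|\le Z(x)|g|_x,\qquad |g|_x=\int_0^1(1+|u|)^2\Big(\frac{|g|}h+|g'|\Big)dt .$$

**PROOF.** Let $Z_i$ be the supremum of
$$(nh)^{-1}\Big|\sum_jU_j1\{X_j\in I\}-nE(U1\{X\in I\})\Big|$$
over the initial subintervals $I$ of $I_i$. Symmetrize, order the design points, and apply the inequalities of Doob and Khintchine. This gives
$$EZ_i^4\le C(nh)^{-4}E\Big(\sum_jU_j^21\{X_j\in I_i\}\Big)^2\le Ch^8 .$$
In particular, $\max_iZ_i=O_P(h^{7/4})$. By partial integration, $I_i$ contributes at most $2Z_i\int_{I_i}(|g|/h+|g'|)$ to the difference in the lemma. Take $Z(x)=C\max_iZ_i\,w(\mathrm{dist}(x,I_i)/h)$. □

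Below, $Z$ denotes the sum of these variables over the finitely many $U$ that we use. From the proof, $(nh)^{-1}\sum_{X_j\in I_i}(1+|\varepsilon_j|)=O_P(1)$ uniformly in $i$. Hence

$$\sup_x\frac1{nh}\sum_j(1+|\varepsilon_j|)\,w\Big(\frac{x-X_j}h\Big)=O_P(1).\tag{6.3}$$

Lemma 1 also provides our auxiliary estimates. For $U=1$, $Y$, $\tanh Y$ and $Y\tanh Y$, the function $\bar Uf$ is Lipschitz. Interpolate the numbers $(n|I_i|)^{-1}\sum_{X_j\in I_i}U_j$ linearly. The result estimates $\bar Uf$ with uniform error $O_P(h)$ and has Lipschitz constant $O_P(1)$.

Rational combinations of these four estimates give $\hat f$, $\hat\tau$, $\hat\Gamma$ and an estimate of $m$, all with the same two properties. Apply (2.2) with $\eta_n=h^{1/3}$ to the last one and differentiate twice. This gives a uniformly consistent estimate of $m''$ with Lipschitz constant $O_P(1)$.

For a pilot within $a$ of $\alpha$, define

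$$S_l(x)=\frac1{nh}\sum_j[K^{\delta_j}]_l(x,X_j),\qquad E_l(x)=\frac1{nh}\sum_j[K^{\delta_j}]_l(x,X_j)\,\varepsilon_j .$$

Let $S_l^0$ and $E_l^0$ be their values when all $\delta_j=0$. Put
$$\theta=S_1/S_2,\qquad \Lambda=S_0-\theta S_1,\qquad b=\frac{s_2fm''}{2\alpha^2},\qquad \hat m=\hat m(\cdot,\hat\alpha).$$

**LEMMA 2.** *Uniformly on $J$, we have $S_l^0=fs_l\alpha^{-l}+O_P(h)$ and $|E_l^0|\le CZ$, while $S_l-S_l^0$ and $E_l-E_l^0$ are $O_P(a)$, for $l\le2$. Consequently $\theta=O_P(a+h)$ and $\Lambda=f+O_P(a+h)$. Moreover,*

$$\Lambda(\hat m-m)=h^2b+E_0-\theta E_1+O_P\big((a+h)h^2\big).\tag{6.4}$$

**PROOF.** The statements on $S_l^0$ and $E_l^0$ follow from Lemma 1. Those on the differences follow from (6.3) and $|K^\delta(z)-K(z)|\le C|\delta|(1+|z|)^{-5}$.

Define $R_l$ like $E_l$, with $m(X_j)-m(x)-m'(x)(X_j-x)$ in place of $\varepsilon_j$. The normal equations give
$$\Lambda(\hat m-m)=E_0+R_0-\theta(E_1+R_1).$$
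By Taylor's formula and (6.3), $R_0=h^2m''S_2/2+O_P(h^3)$ and $R_1=O_P(h^2)$. □

In particular,

$$\hat m-m=\frac{h^2b+E_0}{f}+O_P(a+h)\,\big(h^2+|E_0|+|E_1|\big).\tag{6.5}$$

**PROOF OF THEOREM 1.** We begin with the Hölder case. After enlarging $a$, we may take $\alpha=\alpha_0$ and $2/5<s<1/2$. Outside an event of small probability, $\delta=\log(\hat\alpha/\alpha_0)$ belongs to the class $\mathcal H$ of functions bounded by $a$ with Hölder seminorm at most a fixed constant. On an interval $I_i$, the logarithm of the covering number of $\mathcal H$ at uniform distance $\eta\le a$ is at most
$$C\{h\eta^{-1/s}+\log(3a/\eta)\}.$$

Fix $x$, $i$ and $l\in\{0,1\}$, and put $w_i=w(\mathrm{dist}(x,I_i)/h)$. Consider the contribution of $I_i$ to $E_l-E_l^0$ as a process indexed by $\mathcal H$, and symmetrize it. Given the data, an increment between two functions at uniform distance $\eta$ is bounded by $Cw_i\eta(nh)^{-1}\sum|\varepsilon_j|$. It is also sub-Gaussian with scale $Cw_i\eta(nh)^{-1}(\sum\varepsilon_j^2)^{1/2}$. Both sums are over $X_j\in I_i$.

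Chaining [Dudley (1967)], stopped at distance $n^{-s}$, bounds the root mean square of the supremum by

$$Cw_i\Big[n^{-s}+h^2\int_{\min(a,n^{-s})}^a\{h\eta^{-1/s}+\log(3a/\eta)\}^{1/2}d\eta\Big]\le Cw_i(n^{-s}+ah^2).$$

Sum over $i$. It follows that $E_l-E_l^0=o_P(h^2)$, both at each point and in $L^2(J)$. By (6.5), the same holds for $\hat m(\cdot,\hat\alpha)-\hat m(\cdot,\alpha_0)$.

If instead $a=o(h^2)$, Lemma 2 and (6.5) give $\hat m(\cdot,\hat\alpha)-\hat m(\cdot,\alpha)=o_P(h^2)$ in both senses. The reference pilot itself is covered by the Hölder case.

It remains to show that, for $\alpha=\alpha_0$,
$$h^{-4}\int(h^2b+E_0^0)^2W/f^2\to B+V.$$
The cross term in the integral is $O_P(h^2n^{-1/2})$. Write $\int(E_0^0)^2W/f^2=\sum_{i,j}q_{ij}\varepsilon_i\varepsilon_j$, where $q_{ij}$ depends on $X_i,X_j$ and
$$|q_{ij}|\le Cn^{-2}h^{-1}w((X_i-X_j)/h).$$
The diagonal part has mean $h^4\{V+o(1)\}$ and variance $O(h^8/n)$. The remaining part has mean zero and variance $O(h^9)$. □

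**PROOF OF THEOREM 2.** Take $\alpha=\alpha_0$. Since $L\ge K(0)/2$ near zero, there are $C_1,C_2>0$ such that $\delta\mapsto[K^\delta]_0(x,t)-C_2\delta$ is nondecreasing on $[-1,1]$ whenever $|x-t|\le C_1h$. Let $\Delta_j$ be the distance from $X_j$ to the nearest other design point, and set

$$\pi_j=1\{|x-X_j|\le C_1h\}\min(n\Delta_j,1),\qquad \delta_j=a\pi_j\tanh Y_j .$$

The linear interpolant is bounded by $a$ and has Lipschitz constant at most $2an$. Its Hölder seminorm of order $s$ is therefore at most $2an^s$.

Given the covariates, the terms of $E_0(x)-E_0^0(x)$ are independent, and the variance of their sum is $O_P(a^2h^4)$. A nondecreasing function of $Y$ has nonnegative covariance with $Y$. Hence the conditional mean is at least
$$C_2a(nh)^{-1}\sum_j\pi_j\gamma(X_j).$$
Since $P(\Delta_j\ge1/n\mid X_j)$ is bounded away from zero, $E\sum\pi_j\ge cnh$. Moving one design point changes at most five of the $\pi_j$. The Efron–Stein inequality thus gives $\mathrm{var}\sum\pi_j=O(n)=o(n^2h^2)$.

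It follows that $E_0(x)-E_0^0(x)\ge c'a$ with probability tending to one. The remainders in (6.5) for $\hat\alpha$ and $\alpha_0$ are $O_P((a+h)(a+h^2))=o_P(a)$. □

**PROOF OF THEOREM 3.** Let $\zeta\not\equiv0$ be smooth with compact support in $\{W>0\}$. Uniformly in $j$,

$$\frac1h\int\zeta(x)[K^{\delta_j}]_0(x,X_j)\,dx=\zeta(X_j)+\frac{h^2s_2\zeta''(X_j)}{2\alpha_0(X_j)^2}+o_P(h^2).$$

Multiply by $\varepsilon_j/n$ and sum. This gives
$$\int\zeta E_0=O_P(n^{-1/2})+o_P(h^2)=o_P(h^2).$$
We claim that

$$\int\zeta\theta E_1=o_P(1)\,\big(h^2+\mathrm{ISE}^{1/2}\big).\tag{6.6}$$

Granting this, integrate (6.4) against $\zeta$ and use the Cauchy–Schwarz inequality. With $b_0=s_2fm''/(2\alpha_0^2)$, we obtain

$$\Big\{\Big(\int\zeta^2f^2/W\Big)^{1/2}+o_P(1)\Big\}\,\mathrm{ISE}^{1/2}\ge h^2\Big\{\int\zeta b_0-o_P(1)\Big\}.$$

The supremum over $\zeta$ of $(\int\zeta b_0)^2/\int(\zeta^2f^2/W)$ is $\int b_0^2W/f^2=B$. The theorem follows.

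If $a=o(h)$, Lemma 2 bounds the left side of (6.6) by $O_P((a+h)(a+h^2))=o_P(h^2)$.

Now let $K$ be monotone. By enlarging $a$, we may assume that $h\le a=o(h^{2/3})$. Let $\mu_1$ and $\mu_2$ put masses $\delta_j/(nh)$ and $\delta_j\varepsilon_j/(nh)$, respectively, at the points $y_j$. These measures live on an interval of length $O(1/h)$. Their total variations on unit intervals are uniformly $O_P(a)$.

As $K$ is a Schwartz function, (6.1) gives
$$[K^\delta-K]_l(x,t)=\delta\,\alpha(x)^{1-l}L_l(z)+O(a^2)w(z),\qquad|\delta|\le a.$$
Thus, up to errors $O_P(a^2)$ uniformly on $J$, and with convolutions evaluated at $y(x)$,

$$S_1-S_1^0=L_1*\mu_1,\qquad E_0-E_0^0=\alpha\,(L*\mu_2),\qquad E_1-E_1^0=L_1*\mu_2.\tag{6.7}$$

Lemma 1 and a second-order Taylor expansion give $S_1^0=hq+O(h^2+Z)$, where $q=-(s_2f/\alpha^2)'$ is Lipschitz.

Regard $q$ and $g=\zeta\alpha/(s_2f)$ as functions of $y$, and extend $g$ and $gq$ by zero. Both have Lipschitz constant $O(h)$. Since $dx=h\,dy/\alpha$, Lemma 2 and (6.7) yield

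$$\int\zeta\theta E_1\,dx=h\int g\,(hq+L_1*\mu_1)(L_1*\mu_2)\,dy+O_P(a^3).$$

Because $\int L_1=0$, we have $L_1*(gq)=O(h)$. The term containing $hq$ is therefore $O_P(ah^2)$.

Put $\mu_3=g\mu_2$. For $l=0,1$,

$$\|g\,(L_l*\mu_2)-L_l*\mu_3\|_2=O_P(ha).\tag{6.8}$$

Since $\phi_{L_1}=i\psi'$, Plancherel's identity now gives

$$\int\zeta\theta E_1\,dx=\frac h{2\pi}\int(\psi')^2\,\phi_{\mu_1}\overline{\phi_{\mu_3}}\,d\xi+O_P(a^3).\tag{6.9}$$

Monotonicity means that $\psi\ge0$, so we can use the argument of Glaeser (1963). Put $M(\xi)=2\psi(\xi)+\sup_{|t|\le1}|\psi''(\xi+t)|$. For $0\le t\le1$,
$$0\le\psi(\xi)-t|\psi'(\xi)|+M(\xi)t^2/2.$$
If $\psi(\xi)>0$, take $t=(2\psi/M)^{1/2}$; if $\psi(\xi)=0$, then $\psi'(\xi)=0$. Since $\psi$ is a Schwartz function, in either case

$$\psi'(\xi)^2\le2M(\xi)\psi(\xi)\le\frac{C\psi(\xi)}{1+\xi^2}.$$

The Fourier transform of $e^{-|z|}$ is $2/(1+\xi^2)$. Hence the integral term in (6.9) is bounded in absolute value by

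$$C\,\|e^{-|\cdot|}*\mu_1\|_2\,\|L*\mu_3\|_2=O_P(a)\,\|L*\mu_3\|_2 .$$

Finally, apply (6.8), (6.7) and (6.4), noting that $\zeta^2\le CW$ and $\|\theta E_1\|=O_P(a^2)$. This gives

$$\|L*\mu_3\|_2\le C\|\zeta E_0\|+O_P(a^2)=O_P(1)\,(\mathrm{ISE}^{1/2}+a^2).$$

Therefore $\int\zeta\theta E_1=O_P(a)\,\mathrm{ISE}^{1/2}+O_P(a^3)$. Since $a^3=o(h^2)$, this proves (6.6). □

The constructions require three more lemmas. The first two turn variable bandwidth averages into convolutions in the variable $y$.

**LEMMA 3.** *Let $D$ be regular, $l\in\{0,1\}$, and $v$ bounded on $\mathbb R$. Suppose that $q=q_0+O(h)$ uniformly on $[0,1]$, with $q_0$ Lipschitz. There is a function $\Upsilon\ge0$ with $\int\Upsilon\le ChA_1(D)$ such that, for $x\in J$,*

$$\Big|\frac1h\int_0^1[D]_l(x,t)q(t)v(y(t))\,dt-\frac{q_0(x)}{\alpha(x)^l}(D_l*v)(y(x))\Big|\le(\Upsilon*|v|)(y(x)).$$

**PROOF.** In the variable $z$, the first term is
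$$\int\alpha(t)^{-l}q(t)D_l(ze^\vartheta)v(y(x)-z)\,dz.$$
Replacing $D_l(ze^\vartheta)$ by $D_l(z)$ contributes $CD_l^\sharp$ to $\Upsilon$, which is controlled by (6.2) with $r=0$. Replacing $\alpha(t)^{-l}q(t)$ by $\alpha(x)^{-l}q_0(x)$ contributes $Ch(1+|z|)|D_l(z)|$. Extending the integral to $\mathbb R$ adds only points with $|z|\ge c/h$, and so contributes $Ch|z||D_l(z)|$. □

**LEMMA 4.** *Let $\nu$ put mass $\alpha(X_j)\varepsilon_j/(nh)$ at $y_j$, for $1\le j\le n$.*

(a) *For fixed regular $\Psi$, the norms $\|\Psi*\nu\|_2$ and $\|\Psi*\nu\|_4$ are $O_P(h^2)$, and $\sup|\Psi*\nu|=O_P(h^{7/4})$.*

(b) *$\|E_0^0-(K*\nu)\circ y\|=O_P(h^3)$.*

(c) *For any nonrandom sequence of regular functions $\Psi_n$,*
$$\|(\Psi_n*\nu)\circ y\|=O_P(h^2)\Big\{\Big(\int\Psi_n^2\Big)^{1/2}+(r_n+h)A_2(\Psi_n)\Big\}.$$

**PROOF.** The proof of Lemma 1 shows that, for every real $y'$,
$$|\Psi*\nu(y')|\le CA_1(\Psi)\max_iZ_i\,w(\mathrm{dist}(y',y(I_i))).$$
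Hence $\|\Psi*\nu\|_p^p\le Ch\sum_iZ_i^p$, and (a) follows.

Let $\alpha_1$ be $\alpha$ or $\alpha_0$, and put $r=\sup|\alpha_1-\alpha|$. Consider
$$g(t)=\alpha_1(t)\Psi(\alpha_1(t)u)-\alpha(t)\Psi(z).$$
Its derivative satisfies
$$hg'=\alpha^2\Psi'(z)-\alpha_1^2\Psi'(\alpha_1u)+O(h)\{|\Psi(z)|+|\Psi(\alpha_1u)|+|u\Psi'(\alpha_1u)|\}.$$
Applying (6.2) to $\Psi$ and $\Psi'$ gives $|g|_x\le C(r+h)A_2(\Psi)$. By Lemma 1,

$$\Big|\frac1{nh}\sum_j\alpha_1(X_j)\Psi\Big(\alpha_1(X_j)\frac{x-X_j}h\Big)\varepsilon_j-(\Psi*\nu)(y(x))\Big|\le C(r+h)A_2(\Psi)Z(x).$$

The choice $\alpha_1=\alpha$ proves (b). For $\alpha_1=\alpha_0$, the sum has independent centered terms and second moment at most $Ch^4\int\Psi^2$. This proves (c). □

We now compute the effect of (4.1). Put

$$P=K^a-K^{-a},\qquad Q=K^a-2K+K^{-a},\qquad D=\sum_{k=-1}^1c_kK^{ka},\qquad\kappa=\mu\phi_P'(\omega)/s_2 .$$

By (K), each of $P,Q,D$ has $A_1=O(a)$ and $A_2=O(1)$. If $K$ is a Schwartz function, then $A_1(Q)=O(a^2)$. For every even regular $\Psi$,

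$$\Psi*\cos(\omega\cdot)=\phi_\Psi(\omega)\cos(\omega\cdot),\qquad \Psi_1*\cos(\omega\cdot)=-\phi_\Psi'(\omega)\sin(\omega\cdot).\tag{6.10}$$

**LEMMA 5.** *Let $v_1,v_2$ be square integrable, absolutely continuous functions depending on the data, with $\sup(|v_i|+|v_i'|)=o_P(1)$. Put*
$$F_l=P_l*v_1+D_l*v_2,\qquad R=a\|v_1\|_2+A_1(D)\|v_2\|_2 .$$
*Then the pilot (4.1) satisfies*

$$\big\|\Lambda(\hat m-m)-h^2b-E_0^0-\{F_0+\kappa F_1\sin(\omega\cdot)\}\circ y\big\|=O_P(1)\{(a+h)h^2+(a^2+h)R\}.$$

**PROOF.** Since $\max|\chi_j|=O_P(1)$, formula (4.1) defines probabilities on an event whose probability tends to one. On this event,

$$E(K^{\delta_j}-K\mid\text{data})=\tfrac13Q+\mu\cos(\omega y_j)P+\chi_j\{v_1(y_j)P+v_2(y_j)D\}.\tag{6.11}$$

We first bound the effect of the random draws. The integrated conditional variance of $E_l$ is at most
$$Ca^2n^{-2}h^{-1}\sum\varepsilon_j^2=O_P(a^2h^4).$$
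Let $N$ be the difference between $S_1$ and its conditional mean. The same calculation, using that $K$ is Lipschitz, gives $\|N\|=O_P(h^2)$ and $\|N'\|=O_P(h)$. Hence
$$\sup_JN^2\le C\|N\|^2+2\|N\|\|N'\|=O_P(h^3).$$

Next insert (6.11) in the conditional means of $S_1-S_1^0$ and $E_l-E_l^0$. Apply Lemma 1 with $U=1$, $\tanh Y$, $\varepsilon$ and $\varepsilon\tanh Y$. For $\Psi=P,Q,D$, inequality (6.2) gives
$$|[\Psi]_l(x,\cdot)|_x\le C\{A_1(\Psi)+hA_2(\Psi)\}\le C(a+h).$$
The other factors in the weights are $O_P(1)$ and have derivatives $O_P(1/h)$. Each sum can thus be replaced by the corresponding integral, with error $O_P(a+h)Z(x)$.

Consider $S_1$. The terms containing $\chi_j$ carry the factor $f(\tau-\hat\tau)/\hat\Gamma=O_P(h)$. To the other two terms apply Lemma 3, together with $\int Q_1=0$ and (6.10). Uniformly on $J$,
$$S_1=-\mu\phi_P'(\omega)f\alpha^{-1}\sin(\omega y)+O_P(h),$$
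and therefore

$$\theta=-\kappa\alpha\sin(\omega y)+O_P(a^2+h).\tag{6.12}$$

Consider $E_l$. The first two terms of (6.11) give zero integrals, because $E(\varepsilon\mid X)=0$. The last term carries the factor $\Gamma/\hat\Gamma=1+O_P(h)$. By Lemma 3 and Young's inequality,

$$\|E_l-E_l^0-\alpha^{-l}F_l\circ y\|=O_P(1)\{(a+h)h^2+hR\}.\tag{6.13}$$

Substitute (6.12) and (6.13) in (6.4), and use $\|F_1\|_2\le CR$ and $\|E_1^0\|=O_P(h^2)$. □

We will also use the expansions

$$\phi_P=2a\psi+O(a^3),\qquad \phi_Q=-a^2\xi\psi'+O(a^4).\tag{6.14}$$

They follow from $\phi_{K^\delta}(\xi)=\phi_K(\xi e^{-\delta})$ and hold with all derivatives on compact sets. On compact sets where $\psi\ne0$, they imply

$$\phi_Q'-\frac{\phi_Q}{\phi_P}\phi_P'=-a^2\psi\cdot\Big(\frac{\xi\psi'}{\psi}\Big)'+O(a^4).\tag{6.15}$$

**PROOF OF THEOREM 4.** *Step 1: cancelling the noise.* Assume that $a/h^2\to\infty$. Fit piecewise quadratics by least squares on about $n^{1/7}$ equal bins. The average squared error of this fit at the design points is $O_P(n^{-6/7})$. Define $\tilde\nu$ like $\nu$, with the residuals in place of the errors. The Cauchy–Schwarz inequality and the uniform bound on bin counts give
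$$\|K*\tilde\nu-K*\nu\|_2=O_P(n^{-3/7})=O_P(n^{-1/35}h^2).$$

The zeros of $\psi$ are isolated. We can therefore choose an even smooth function $0\le\varpi\le1$, with compact support in $\{\psi\ne0\}$, for which $\int\phi_K^2(1-\varpi)^2$ is as small as we please. Define the Schwartz function $G$ by $\phi_G=\varpi/\psi$. Then $\Psi=K-L*G*K$ has Fourier transform $(1-\varpi)\phi_K$.

Put
$$\eta_n=r_n+n^{-1/35}+(h^2/a)^{1/2}+a+\int|P/(2a)-L| .$$
This known sequence tends to zero. Let $G=G_n$ vary so that $\int\Psi_n^2\to0$, but so slowly that $M_n\eta_n\to0$, where
$$M_n=1+\int(1+|z|)^6(|G_n|+|G_n'|).$$
Note that $A_2(\Psi_n)\le CM_n$.

Let $T$ denote truncation at $\pm(ah^2)^{1/2}$, and set

$$v_0=-(2a)^{-1}G_n*T(K*\tilde\nu).$$

Then $\sup(|v_0|+|v_0'|)\le M_n\eta_n\to0$. By Lemma 4(a),

$$\|T(K*\tilde\nu)-K*\nu\|_2\le\|K*\tilde\nu-K*\nu\|_2+(ah^2)^{-1/2}\|K*\nu\|_4^2=O_P(\eta_nh^2).$$

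It follows that $\|P*v_0+L*G_n*K*\nu\|_2=O_P(M_n\eta_nh^2)$. Together with Lemma 4(b) and (c), this gives

$$\|E_0^0+(P*v_0)\circ y\|=o_P(h^2),\qquad a\|v_0\|_2=O_P(M_nh^2).\tag{6.16}$$

*Step 2: part* (i). Take $\mu=0$, $v_1=v_0$ and $v_2=0$. Lemma 5 and (6.16) give $\|\Lambda(\hat m-m)-h^2b\|=o_P(h^2)$. Hence $h^{-4}\mathrm{ISE}\to B$.

For the second pilot, keep $\mu=0$ and $v_2=0$, and choose $\omega$ with $\psi(\omega)\neq0$. Let $v_1$ be $(h^2/a)^{1/2}\cos(\omega\cdot)$ times a cutoff. Take the cutoff equal to one on $[0,y(1)]$, with Lipschitz constant $O(h)$ and support of length $O(1/h)$.

Then $R=O((ah^2)^{1/2})$. By (6.10) and (6.14),
$$F_0=2(ah^2)^{1/2}\{\psi(\omega)\cos(\omega\cdot)+o(1)\}\quad\text{on }[0,y(1)].$$
This dominates every other term in Lemma 5. The ISE is therefore of exact order $ah^2\gg h^4$.

*Step 3: part* (ii). Put $p=1$ for a resonant kernel and $p=2$ for a monotone one. The hypothesis says that $h^2/a^{p+1}\to0$; in particular, $h/a\to0$. We choose $\omega$ and $D$ so that

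$$\psi'(\omega)\psi(2\omega)\ne0,\qquad\phi_D(\omega)=0,\qquad|\phi_D'(\omega)|\asymp a^p,\qquad A_1(D)=O(a^p).\tag{6.17}$$

For a resonant kernel, take $\omega$ from (3.1) and
$$D=P-\{\phi_P(\omega)/\phi_Q(\omega)\}Q.$$
By (6.14), the coefficient of $Q$ is $O(a)$, and (6.17) follows.

For a monotone kernel, $\psi$ is bounded, vanishes at zero and is not identically zero. It is therefore not a multiple of a power on $(0,\infty)$. By analyticity, there is an $\omega>0$ at which $\psi$, $\psi'$, $\psi(2\,\cdot)$ and $(\xi\psi'/\psi)'$ are all nonzero. Take
$$D=Q-\{\phi_Q(\omega)/\phi_P(\omega)\}P.$$
The coefficient of $P$ is $O(a)$, and (6.15) gives (6.17).

The auxiliary estimates provide a function $\hat b$ on $\mathbb R$ with $\hat b(y(x))=b(x)+o_P(1)$ uniformly. We can take it to be $O_P(1)$, with Lipschitz constant $O_P(h)$ and support of length $O(1/h)$. Let $\mu=1/4$, so that $|\kappa|\asymp a$, and set

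$$v_1=v_0-\frac{h^2\hat b\cos(2\omega\cdot)}{\phi_P(2\omega)},\qquad v_2=\frac{2h^2\hat b\cos(\omega\cdot)}{\kappa\,\phi_D'(\omega)} .$$

These functions and their derivatives are uniformly $o_P(1)$, because $h^2/a^{p+1}\to0$. Also $R=O_P(h^2/a)$, since $aM_n\to0$.

Taking $\hat b$ outside the convolutions costs $O_P(h^3/a)=o_P(h^2)$. Moreover, $\|\kappa P_1*v_1\|_2=O_P(aM_nh^2)=o_P(h^2)$. By (6.10) and (6.17), up to errors $o_P(h^2)$ in $L^2(J)$ after composition with $y$,

$$F_0=P*v_0-h^2\hat b\cos(2\omega\cdot),$$
$$\kappa F_1\sin(\omega\cdot)=-2h^2\hat b\sin^2(\omega\cdot)=-h^2\hat b+h^2\hat b\cos(2\omega\cdot).$$

Their sum cancels $h^2b+E_0^0$ up to $o_P(h^2)$, by (6.16). The remainder in Lemma 5 is $O_P((a+h/a)h^2)=o_P(h^2)$. Thus $\|\hat m-m\|=o_P(h^2)$. □

**PROOF OF THEOREM 5.** Here $a=h^{1/2}$ and $\psi(\xi)=\xi^2e^{-\xi^2/2}$. We may assume that $e_n\ge n^{-1/2}=ah^2$. Take $\mu=1/4$, $\omega=2$ and $D=Q$. Since $\psi'(2)\ne0$, we have $|\kappa|\asymp a$.

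*Step 1: the error to be cancelled.* Let $\beta$ be smooth, equal to one on $J$, and supported in a compact interval $J'\subset(0,1)$. Define an observable function $d$ by
$$d(y(x))=\beta(x)\hat f(x)\{\hat m(x,\alpha)-\tilde m(x)\},\qquad x\in J',$$
and $d=0$ elsewhere. Lemma 2, applied on $J'$ with all $\delta_j=0$, shows that

$$d\circ y=\beta\,(h^2b+E_0^0)+O_P(e_n)\quad\text{in }L^2(J').\tag{6.18}$$

Regard $\beta$ and $\beta b$ as functions of $y$, and put $\lambda=h^2\beta b\,dy+\beta\nu$. Then

$$d=K*\lambda+\rho,\qquad\|\rho\|_2=O_P(e_n).\tag{6.19}$$

To see this, first replace $E_0^0$ by $K*\nu$ using Lemma 4(b). Replacing $h^2\beta b$ by its convolution with $K$ costs $O(h^3)$. Replacing $\beta\,(K*\nu)$ by $K*(\beta\nu)$ costs $O(hZ)$, by Lemma 1 with $g(t)=\alpha(t)K(z)\{\beta(x)-\beta(t)\}$. The part of $K*\lambda$ outside $[0,y(1)]$ is exponentially small.

Lemma 4(a) also holds for $\lambda$: apply it with errors $\beta(X_j)\varepsilon_j$, and note that the density $h^2\beta b$ is $O(h^2)$.

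Choose a Schwartz function $H$ such that $\phi_H$ is even, equals one on $[-1/2,1/2]$, and is supported in $[-1,1]$. Put

$$d_1=H*d,\qquad d_2=d-d_1+d_1\cos(2\omega\cdot),\qquad F=-2\kappa^{-1}d_1\sin(\omega\cdot).$$

Then

$$d-d_2+\kappa F\sin(\omega\cdot)=0.\tag{6.20}$$

It suffices to realize $F_0\approx-d_2$ and $F_1\approx F$. By (6.19),

$$\|d_1\|_2=O_P(h^2),\qquad\sup|d_1|=O_P(h^{7/4}+h^{-1/2}e_n)=o_P(a^3).\tag{6.21}$$

*Step 2: realizing $F$.* The Fourier transform of $F$ is supported in $\{1\le|\xi|\le3\}$. On that set, (6.15) equals $2a^2\xi\psi+O(a^4)$. Define real functions $v_2$ and $v_{11}$ by

$$\phi_{v_2}=\frac{\phi_F}{i(\phi_Q'-\phi_P'\phi_Q/\phi_P)},\qquad\phi_{v_{11}}=-\frac{\phi_Q}{\phi_P}\,\phi_{v_2}.$$

They satisfy exactly

$$P*v_{11}+Q*v_2=0,\qquad P_1*v_{11}+Q_1*v_2=F.\tag{6.22}$$

Insert a fixed smooth cutoff, equal to one on $\{1\le|\xi|\le3\}$ and compactly supported away from zero. By (6.14) and (6.15), the functions $a^2v_2$ and $av_{11}$ are convolutions of $F$ with functions that remain bounded in the Schwartz space. It follows from (6.21) that $v_2$, $v_{11}$ and their derivatives are uniformly $o_P(1)$, and that

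$$a\|v_{11}\|_2+a^2\|v_2\|_2=O_P(h^2/a).\tag{6.23}$$

*Step 3: realizing $-d_2$.* For small $a$ and all $\xi$,
$$\phi_P(\xi)\ge\phi_K(\xi e^{-a})-\phi_K(\xi)\ge a\psi(\xi)/2.$$
Let $\Omega=\{\xi:|\xi|\ge1/2,\ \psi(\xi)\ge a\}$. For large $n$, this set contains $\{1/2\le|\xi|\le5\}$ and lies in $\{|\xi|\le C(\log n)^{1/2}\}$. Define $v_{12}$ by
$$\phi_{v_{12}}=-1_\Omega\,\phi_{d_2}/\phi_P.$$

By (6.19), the transform $\phi_{d_2}$ is the sum of $(1-\phi_H)\phi_K\phi_\lambda$, of $(1-\phi_H)\phi_\rho$, and of the transform of $d_1\cos(2\omega\cdot)$. The last of these is supported in $\{3\le|\xi|\le5\}$. We have

$$\frac{a\phi_K}{\phi_P}\le\frac{C}{1+\xi^2}\quad\text{and}\quad\frac a{\phi_P}\le\frac2a\quad\text{on }\Omega,$$
$$\phi_K\le\frac{Ca}{1+\xi^2}\quad\text{on }\{|\xi|\ge\tfrac12\}\setminus\Omega .$$

Use Plancherel's identity together with $\|e^{-|\cdot|}*\lambda\|_2=O_P(h^2)$. This gives

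$$a\|v_{12}\|_2=O_P(h^2+e_n/a),\qquad\|P*v_{12}+d_2\|_2=O_P(ah^2+e_n).\tag{6.24}$$

Fourier inversion and the Cauchy–Schwarz inequality then give
$$\sup(|v_{12}|+|v_{12}'|)\le Ch^{-1/2}(\log n)\|v_{12}\|_2=O_P(h^{1/2}\log n)=o_P(1).$$
Also, $\|\kappa P_1*v_{12}\|_2=O_P(ah^2+e_n)$.

*Step 4: conclusion.* Take $v_1=v_{11}+v_{12}$. By (6.20), (6.22) and (6.24),
$$\|d+F_0+\kappa F_1\sin(\omega\cdot)\|_2=O_P(e_n).$$
By (6.23), (6.24) and $A_1(Q)=O(a^2)$, we have $R=O_P(h^2/a)$. The remainder in Lemma 5 is therefore $O_P(h^{5/2})=O_P(n^{-1/2})$. With (6.18), this yields $\|\hat m-m\|=O_P(e_n)$. □
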